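\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\AA}{\mathcal{A}}
\renewcommand{\SS}{\mathscr{S}}
\newcommand{\NN}{\mathscr{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Lipb}{\mathrm{Lip}_{\mathrm{b}}}
\newcommand{\UCk}{\mathrm{UC}_{\kappa}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ka}{\kappa}

\begin{document}

\title[Upper envelopes by comparison]{Upper envelopes of families of Feller semigroups: a short proof by comparison}
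\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nendel and R\"ockner proved that a family of linear Markovian Feller semigroups on a separable metric space, with common exponential bounds for a weighted supremum norm and for the Lipschitz seminorm, has a least upper bound. This envelope is a sublinear Feller semigroup and is given by Nisio's formula. We give a short proof of their theorem. The envelope is taken to be the greatest element of a class of operators that is stable under suprema and compositions. Its semigroup property and its minimality then require neither time partitions nor separability. Separability enters only in the verification of Nisio's formula. If the envelope is strongly continuous, the same comparison argument yields viscosity solutions to the related Hamilton-Jacobi-Bellman equation, with test functions defined by the linear generators alone.

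\smallskip
\noindent\emph{Key words:} Semigroup envelope, Nisio semigroup, dynamic programming principle, comparison, viscosity solution

\smallskip
\noindent\emph{AMS 2020 Subject Classification:} 47H20; 49L25; 47D07
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the law of a Markov process is known only up to a parameter $\la\in\La$, and let $S_\la$ be the transition semigroup for this parameter, with generator $A_\la$. The worst case expectations $\sup_\la S_\la(t)u$ are in general not consistent over time, that is, they do not form a semigroup. One therefore looks for the smallest semigroup above all $S_\la$, the \emph{semigroup envelope}. Its orbits are the natural candidates for solutions to the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{hjb}
 u'(t)=\sup_{\la\in\La}A_\la u(t)\quad\text{for }t>0.
\end{equation}

Nisio \cite{Nisio} constructed envelopes by optimizing over $\la$ on each interval of a time partition and refining the partition. Denk et al.\ carried this out for L\'evy processes \cite{DKN} and on Banach lattices with order continuous norm \cite[Theorem 4.2]{DKN2}. Blessing and Kupper \cite[Section 2.2]{BK} obtained the construction as a Chernoff approximation under compactness and time continuity assumptions. Nendel and R\"ockner \cite[Theorem 2.5]{NR} showed that it works on every separable metric space, without any continuity in time, under the conditions (A1) and (A2) below. The purpose of this note is a simpler proof of their theorem.

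We use the setting of \cite{NR}, except that separability is assumed only where stated. Fix a nonempty set $\La$, a metric space $(M,d)$, and a bounded continuous weight $\ka\colon M\to(0,\infty)$. The continuous functions $u\colon M\to\R$ with $\|u\|_\ka:=\|\ka u\|_\infty<\infty$ form a Banach space. Let $\UCk$ be the closure in this space of the set $\Lipb$ of bounded Lipschitz functions, and let $\|u\|_{\Lip}$ be the least Lipschitz constant of $u$. Inequalities, suprema, and increasing limits $u_n\nearrow u$ of functions are meant pointwise. For maps $Q,R\colon\UCk\to\UCk$, we write $Q\le R$ if $Qu\le Ru$ for all $u\in\UCk$.

\begin{definition}\
\begin{enumerate}
 \item[a)] A \emph{semigroup} is a family $T=(T(t))_{t\ge0}$ of maps $\UCk\to\UCk$ with $T(0)=I$ and $T(s+t)=T(s)T(t)$ for $s,t\ge0$. It is \emph{strongly continuous} if all orbits $t\mapsto T(t)u$ are norm continuous.
 \item[b)] A semigroup $T$ is a \emph{Feller semigroup} if each $T(t)$ is norm continuous, monotone, and \emph{continuous from below}. The last condition means that $T(t)u_n\nearrow T(t)u$ whenever $u_n,u\in\UCk$ and $u_n\nearrow u$.
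 \item[c)] A semigroup $T$ is an \emph{upper bound} of $(S_\la)_{\la\in\La}$ if $S_\la(t)\le T(t)$ for all $\la$ and $t$. An upper bound that lies below every other one is the \emph{least upper bound} or \emph{semigroup envelope}.
\end{enumerate}
\end{definition}

The standing assumptions are those of \cite{NR}:
\begin{enumerate}
 \item[(A1)] Each $S_\la$ is a Feller semigroup of linear operators, and $S_\la(t)1=1$ for all $t\geq0$.
 \item[(A2)] For some $\alpha,\beta\in\R$ and all $\la\in\La$, $t\ge0$, and $u\in\Lipb$,
 \[
  \|S_\la(t)u\|_\ka\le e^{\alpha t}\|u\|_\ka,\qquad \|S_\la(t)u\|_{\Lip}\le e^{\beta t}\|u\|_{\Lip}.
 \]
\end{enumerate}

Let us describe what changes in the proof. In \cite{NR}, the envelope $\SS$ is built in three stages: one time step, one partition, and all partitions. The semigroup property is then proved by cutting and joining partitions. Its harder half, $\SS(s)\SS(t)\le\SS(s+t)$, rests on a diagonal argument over a countable dense set and on continuity from below. Here, $\SS(t)$ is defined in one step, as the greatest element of a class $\KK_t$ of operators with $\KK_s\KK_t\subset\KK_{s+t}$. The harder half thus holds by definition. The class is chosen so that
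\begin{equation}\label{comparison}
 \SS(t)v(0)\le v(t)
\end{equation}
for every curve $v$ satisfying the linear inequalities $S_\la(h)v(r)\le v(r+h)$. The other half of the semigroup property, the minimality, Nisio's formula, and the form of the generator each follow from \eqref{comparison} for one choice of $v$. A monotone approximation is still needed for Nisio's formula. It comes directly from Lindel\"of's theorem and has to pass through a single linear operator only.

The ideas behind this argument are classical. Value functions are described as extremal solutions of linear inequalities in optimal stopping (cf.\ Dynkin \cite{Dynkin}) and in discounted control of semigroups (cf.\ Bensoussan and Robin \cite{BR}). Dynamic programming is also a by-product of the stochastic Perron method of Bayraktar and S\^{\i}rbu \cite{BS}. Passing to the greatest element of a set of monotone maps that is closed under composition is the device in Pataraia's fixed point argument (cf.\ Ad\'amek et al.\ \cite[Section 2]{AMM}). For a recent extremal construction of sublinear semigroups from local operators on domains in $\R^d$, by probabilistic methods, we refer to Park et al.\ \cite{PCP}. No result of these papers is used below.

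Section \ref{sec:envelope} contains the complete proof of \cite[Theorem 2.5]{NR}, which is the conjunction of Theorem \ref{main} and Proposition \ref{nisio}. The remaining sections are complements. In Section \ref{sec:viscosity}, we derive the viscosity theorem \cite[Theorem 4.5]{NR} for strongly continuous envelopes. In Section \ref{sec:example}, we drop continuity from below and give an example in which our construction still produces the envelope, whereas Nisio's does not.

\section{Construction of the envelope by comparison}\label{sec:envelope}

We call a map $v\colon[0,\infty)\to\UCk$ a \emph{barrier} if
\begin{equation}\label{barrier}
 S_\la(h)v(r)\le v(r+h)\quad\text{for all }\la\in\La\text{ and }r,h\ge0.
\end{equation}
No regularity in time is required. For $t\ge0$, let $\KK_t$ be the set of all maps $Q\colon\UCk\to\UCk$ with the following properties:
\begin{enumerate}
 \item[(K1)] $Q$ is sublinear, monotone, continuous from below, and fixes all constants.
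 \item[(K2)] $\|Qu-Qw\|_\ka\le e^{\alpha t}\|u-w\|_\ka$ for $u,w\in\UCk$, and $\|Qu\|_{\Lip}\le e^{\beta t}\|u\|_{\Lip}$ for $u\in\Lipb$.
 \item[(K3)] $Qv(r)\le v(r+t)$ for every barrier $v$ and all $r\ge0$.
\end{enumerate}
By (K1), $|Qu|\le\|u\|_\infty$ for $u\in\Lipb$, so that $Q$ maps $\Lipb$ into itself.

\begin{lemma}\label{closure}
Let $s,t\ge0$.
\begin{enumerate}
 \item[a)] $S_\la(t)\in\KK_t$ for all $\la\in\La$.
 \item[b)] If $Q\in\KK_s$ and $R\in\KK_t$, then $QR\in\KK_{s+t}$.
 \item[c)] For every nonempty family $(Q_i)$ in $\KK_t$, the map $Qu:=\sup_iQ_iu$ belongs to $\KK_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) This follows from (A1), (A2), and \eqref{barrier}. The norm estimate extends from $\Lipb$ to $\UCk$ by continuity.

b) Property (K1) is stable under composition, the constants in (K2) multiply, and $QRv(r)\le Qv(r+t)\le v(r+t+s)$ for every barrier $v$.

c) The supremum is finite, since $\ka|Q_iu|\le e^{\alpha t}\|u\|_\ka$. Both estimates in (K2) pass to $Q$, because $|\sup_ia_i-\sup_ib_i|\le\sup_i|a_i-b_i|$ for bounded real families. In particular, $Qu\in\Lipb$ for $u\in\Lipb$, as $|Qu|\le\|u\|_\infty$. If $u_n\in\Lipb$ and $u_n\to u$ in $\UCk$, then $\ka Qu_n\to\ka Qu$ uniformly, whence $Qu\in\UCk$. Continuity from below follows by exchanging two suprema. The other properties in (K1), and (K3), are immediate.
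\end{proof}

The elementary estimates in c) are those used in \cite[Lemma 2.1]{NR}. We apply c) to the whole class $\KK_t$, which is nonempty by a). It shows that $\KK_t$ has a greatest element, and we put
\[
 \SS(t):=\max\KK_t\quad\text{for }t>0,\qquad \SS(0):=I\in\KK_0.
\]
By (K3), the comparison \eqref{comparison} holds for every barrier $v$ and all $t\ge0$.

\begin{theorem}\label{main}
Assume \textup{(A1)} and \textup{(A2)}, with $M$ an arbitrary metric space. Then $\SS$ is the least upper bound of $(S_\la)_{\la\in\La}$, and it is a Feller semigroup of sublinear operators.
\end{theorem}

\begin{proof}
By maximality and Lemma \ref{closure} a), b),
\begin{equation}\label{half}
 S_\la(t)\le\SS(t)\quad\text{and}\quad\SS(s)\SS(t)\le\SS(s+t)
\end{equation}
for all $\la\in\La$ and $s,t\ge0$. Hence, every orbit $r\mapsto\SS(r)u$ is a barrier. Fix $t\ge0$ and $u\in\UCk$, and restart the orbit at time $t$:
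\[
 v(r):=\begin{cases}\SS(r)u,&r\le t,\\ \SS(r-t)\SS(t)u,&r\ge t.\end{cases}
\]
Both pieces are orbits, so \eqref{barrier} holds if $r+h\le t$ or $r\ge t$. If $r<t<r+h$, these two cases give
\[
 S_\la(h)v(r)=S_\la(r+h-t)S_\la(t-r)v(r)\le S_\la(r+h-t)v(t)\le v(r+h).
\]
Thus $v$ is a barrier, and \eqref{comparison} yields $\SS(s+t)u\le v(s+t)=\SS(s)\SS(t)u$. Together with \eqref{half}, (K1), and (K2), this shows that $\SS$ is a sublinear Feller semigroup and an upper bound.

If $T$ is any upper bound, then $S_\la(h)T(r)u\le T(h)T(r)u=T(r+h)u$. So $r\mapsto T(r)u$ is a barrier, and $\SS(t)u\le T(t)u$ by \eqref{comparison}.
\end{proof}

It remains to identify $\SS$ with the family considered in \cite{NR}. Let $P_t$ be the set of partitions $\pi=\{0=t_0<\dots<t_m=t\}$, and define
\[
 \EE_h:=\sup_{\la\in\La}S_\la(h),\qquad \EE_\pi:=\EE_{t_1-t_0}\cdots\EE_{t_m-t_{m-1}},\qquad \NN(t):=\sup_{\pi\in P_t}\EE_\pi,
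\]
where $\EE_{\{0\}}:=I$.

\begin{proposition}[Nisio's formula]\label{nisio}
If, in addition, $M$ is separable, then $\SS(t)=\NN(t)$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Lemma \ref{closure} gives $\NN(t)\in\KK_t$, and $\NN(0)=I$, so $\NN(t)\le\SS(t)$. By \eqref{comparison}, it suffices to show that $t\mapsto\NN(t)u$ is a barrier for each $u\in\UCk$.

Fix $t\ge0$. Since $S_\la(a+b)=S_\la(a)S_\la(b)\le\EE_a\EE_b$, we have $\EE_{a+b}\le\EE_a\EE_b$, so $\EE_\pi$ increases when $\pi\in P_t$ is refined. The sets $\{(x,c):c<(\EE_\pi u)(x)\}$, for $\pi\in P_t$, are open in the separable metric space $M\times\R$. By Lindel\"of's theorem, countably many of them have the same union as all of them. In other words, $\NN(t)u=\sup_n\EE_{\pi_n}u$ for some sequence $(\pi_n)$ in $P_t$. Replacing $\pi_n$ by $\pi_1\cup\dots\cup\pi_n$, we get $\EE_{\pi_n}u\nearrow\NN(t)u$. Therefore, for $\la\in\La$ and $h\ge0$,
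\[
 S_\la(h)\NN(t)u=\sup_nS_\la(h)\EE_{\pi_n}u\le\sup_n\EE_{\{0\}\cup(h+\pi_n)}u\le\NN(t+h)u.\qedhere
\]
\end{proof}

This completes the proof of \cite[Theorem 2.5]{NR}.

\begin{remark}\label{nobelow}
In Lemma \ref{closure} and Theorem \ref{main}, continuity from below is only handed on from the $S_\la$ to $\SS$. If it is deleted from (A1) and (K1), the same proofs show that the least upper bound exists and consists of sublinear monotone operators satisfying (K2).
\end{remark}

\section{Viscosity solutions to the HJB equation}\label{sec:viscosity}

Let $D(A_\la)$ be the set of $f\in\UCk$ for which $A_\la f:=\lim_{h\searrow0}(S_\la(h)f-f)/h$ exists in norm. We put $\AA f:=\sup_{\la\in\La}A_\la f$ and
\[
 \DD_0:=\Big\{f\in\bigcap_{\la\in\La}D(A_\la)\;\Big|\;\AA f\in\UCk\Big\}.
\]

\begin{lemma}\label{generator}
Assume that $\SS$ is strongly continuous, and let $f\in\DD_0$. Then $(\SS(h)f-f)/h\to\AA f$ pointwise as $h\searrow0$.
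\end{lemma}

\begin{proof}
Since $-\SS(h)(-w)\le S_\la(h)w\le\SS(h)w$ for all $w\in\UCk$, each $S_\la$ is a $C_0$-semigroup. Hence $S_\la(h)f=f+\int_0^hS_\la(s)A_\la f\,{\rm d}s$, cf.\ \cite[Lemma II.1.3]{EN}. Let $v(t):=f+\int_0^t\SS(s)\AA f\,{\rm d}s$, a Riemann integral in $\UCk$. By \eqref{half} and $A_\la f\le\AA f$,
\begin{align*}
 S_\la(h)v(t)&=f+\int_0^hS_\la(s)A_\la f\,{\rm d}s+\int_0^tS_\la(h)\SS(s)\AA f\,{\rm d}s\\
 &\le f+\int_0^h\SS(s)\AA f\,{\rm d}s+\int_0^t\SS(h+s)\AA f\,{\rm d}s=v(t+h).
\end{align*}
So $v$ is a barrier, and \eqref{comparison} gives
\[
 \frac{S_\la(h)f-f}{h}\le\frac{\SS(h)f-f}{h}\le\frac1h\int_0^h\SS(s)\AA f\,{\rm d}s.
\]
As $h\searrow0$, the outer terms tend to $A_\la f$ and $\AA f$. Since $\la$ is arbitrary, the claim follows.
\end{proof}

The upper estimate in the last display appears in the proof of \cite[Proposition 4.2]{NR}, where it is obtained by induction over partitions.

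\begin{definition}\label{def:viscosity}
A continuous map $u\colon[0,\infty)\to\UCk$ is a \emph{viscosity solution} to \eqref{hjb} if the following holds for all $t>0$, $x\in M$, and differentiable $\psi\colon(0,\infty)\to\UCk$ with $\psi(t)\in\DD_0$ and $\psi(t)(x)=u(t)(x)$:
\begin{enumerate}
 \item[(i)] If $\psi(s)\ge u(s)$ for all $s>0$, then $\psi'(t)(x)\le(\AA\psi(t))(x)$.
 \item[(ii)] If $\psi(s)\le u(s)$ for all $s>0$, then $\psi'(t)(x)\ge(\AA\psi(t))(x)$.
\end{enumerate}
\end{definition}

In \cite[Definition 4.3]{NR}, the role of $\DD_0$ is played by the set $\DD$ of all $f\in\bigcap_\la D(A_\la)$ with $\sup_\la\|A_\la f\|_\ka<\infty$ and $\|(\SS(h)f-f)/h-\AA f\|_\ka\to0$. This convergence forces $\AA f\in\UCk$, so $\DD\subset\DD_0$. The next theorem therefore contains \cite[Theorem 4.5]{NR}. Given Lemma \ref{generator}, its proof is the usual one, cf.\ \cite{NR} and Fuchs and Nendel \cite[Theorem 3.1]{FN}, with both inequalities treated at once.

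\begin{theorem}\label{viscosity}
Assume \textup{(A1)}, \textup{(A2)}, and that $\SS$ is strongly continuous. Then, for each $u_0\in\UCk$, the orbit $u(t):=\SS(t)u_0$ is a viscosity solution to \eqref{hjb} with $u(0)=u_0$.
\end{theorem}

\begin{proof}
Let $t$, $x$, and $\psi$ be as in Definition \ref{def:viscosity}, and put $f:=\psi(t)$ and $g:=\psi'(t)$. By (K2), $\|\SS(h)\psi(t-h)-\SS(h)(f-hg)\|_\ka=o(h)$ as $h\searrow0$. By sublinearity,
\[
 \SS(h)f-h\SS(h)g\le\SS(h)(f-hg)\le\SS(h)f+h\SS(h)(-g).
\]
Lemma \ref{generator} and strong continuity now yield
\[
 \big(\SS(h)\psi(t-h)\big)(x)=f(x)+h(\AA f-g)(x)+o(h).
\]
On the other hand, $\big(\SS(h)u(t-h)\big)(x)=u(t)(x)=f(x)$. As $\SS(h)$ is monotone, $(\AA f-g)(x)$ is nonnegative if $\psi\ge u$ and nonpositive if $\psi\le u$.
\end{proof}

\section{An example}\label{sec:example}

We finally show that the two constructions of Section \ref{sec:envelope} can differ in the setting of Remark \ref{nobelow}, even on a countable state space.

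\begin{example}[Failure of Nisio's formula without continuity from below]
Let $M=\{*\}\cup(\N\times\{-1,1\})$ with the discrete metric, and let $\ka=1$. Then $\UCk=\ell^\infty(M)$ and $\|w\|_{\Lip}=\sup w-\inf w$. Fix a Banach limit $\mathrm{LIM}$, and put $m_n(w):=\frac12\big(w(n,1)+w(n,-1)\big)$ and
\[
 (\Pi w)(n,\sigma):=m_n(w),\qquad(\Pi w)(*):=\mathrm{LIM}_n\,m_n(w).
\]
With $q(n,\sigma):=n$ and $q(*):=1$, define
\[
 S_\la(t)w:=e^{-\la tq}w+(1-e^{-\la tq})\Pi w\quad\text{for }\la\in\La:=\{1,2\}.
\]
These operators preserve each $m_n$, so $\Pi S_\la(t)=\Pi$ and $S_\la$ is a semigroup. They are linear and positive and fix constants, so (A2) holds with $\alpha=\beta=0$. By Remark \ref{nobelow}, the envelope $\SS$ exists.

Let $u(n,\sigma):=\sigma$ and $u(*):=0$. Let $Z$ be the set of all $w\in\ell^\infty(M)$ with $w(*)=0$ and $w(n,\pm1)\to0$ as $n\to\infty$. For $h>0$, we have $\EE_hu\in Z$ and $\EE_hZ\subset Z$. Hence $(\NN(t)u)(*)=0$ for all $t>0$. However, $w:=\NN(1)u$ satisfies $w\ge S_1(1-\frac1n)\EE_{1/n}u$, and thus
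\[
 m_n(w)\ge m_n(\EE_{1/n}u)=\tfrac12(e^{-1}-e^{-2})=:c\quad\text{for all }n\ge2.
\]
It follows that
\[
 \big(\NN(1)\NN(1)u\big)(*)\ge\big(S_1(1)w\big)(*)\ge(1-e^{-1})c>0=\big(\NN(2)u\big)(*).
\]
Therefore $\NN$ is not a semigroup and, in particular, $\NN\ne\SS$.
\end{example}

\end{document}
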